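# The CUSUM Test Is Inadmissible for Heavy-Tailed Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a control chart can be faster than the CUSUM test for every change-point and every shift while its false alarms stay the same. For a decrease in the tail index of Pareto observations, it can. For every control limit we give an explicit observation-adjusted test whose in-control run length has exactly the CUSUM distribution, and whose run length is stochastically smaller under every pattern of heavier tails. For large limits we give a second test with the same in-control distribution and a strictly smaller conditional delay everywhere, which is also first-order optimal for every smaller tail index. For small shifts it reduces the delay from a power of the in-control average run length (ARL) to its logarithm. Heavy tails are what make this possible. In a continuous one-parameter exponential family, the CUSUM test is inadmissible if the natural parameter space is bounded above and admissible otherwise. In particular, no such improvement exists for a normal mean.

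## 1. Introduction

A sequential test should signal soon after a change in distribution and rarely before it. The benchmark is the CUSUM test of Page (1954),

$$T_C=\min\Big\{n\ge1:\ \max_{1\le k\le n}\sum_{i=k}^n Z_i\ge c\Big\},\tag{1}$$

where $Z_i$ is the log-likelihood ratio of a reference post-change law to the in-control law. It is minimax for the reference law under Lorden's criterion, which takes the least favourable pre-change data (Lorden 1971; Moustakides 1986). Control charts, however, are usually compared through the conditional expected delay $\mathbf E(T-k+1\mid T\ge k)$, as a function of the change-point $k$ and the actual shift. For small shifts the CUSUM delay is a power of the in-control ARL.

Tang and Han (2023, 2024) proposed to remove this weakness by adjusting the control limit according to the observations. They treated a normal mean in the first paper and the tail index of an extremely heavy-tailed Pareto sequence in the second. Their tests are much faster than $T_C$ when $k=1$. But the in-control run length is more variable, and Table 2 of the first paper shows that late changes can be detected more slowly. Their work raises the question studied here: **can adjustment to the observations beat the CUSUM test everywhere, at no cost in false alarms?**

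Earlier improvements do not answer it. Head starts buy early speed with early false alarms (Lucas and Crosier 1982; Ramdas 2026). Knoth et al. (2021) found that the reported advantages of many newer charts vanish once late changes and suitable competitors are considered. Dynamic probability limits (Margavio et al. 1995) fix the in-control run-length distribution but give no comparison of delays.

The closest theory has two branches. The first concerns Shiryaev–Roberts tests. Pollak and Siegmund (1985) compared the basic one with the CUSUM test and found neither uniformly better. Variants minimize the largest conditional delay for one known post-change law, asymptotically (Pollak 1985) or exactly (Polunchenko and Tartakovsky 2010; Tajer 2026). The second branch concerns mixture and adaptive tests, which are asymptotically optimal for each fixed shift (Pollak 1987; Lai 1998; Lorden and Pollak 2008; Xie et al. 2023). We know of no earlier test proved to dominate $T_C$ at all change-points and all shifts, and of no proof that this is impossible for a normal mean.

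We show that the answer is yes for the tail index and no for the normal mean, and we identify the dividing line. Section 2 defines two tests and states the theorems. Section 3 gives a numerical illustration and Section 4 concludes. The proofs are in the Appendix.

## 2. Two observation-adjusted tests and comparison of their ARLs

Let $X_1,X_2,\ldots$ be independent, with $\mathbf P(X_n>x)=x^{-\alpha(n)}$ for $x\ge1$. The in-control index is $\alpha_0$ and the reference index is $\alpha_1<\alpha_0$. The extremely heavy-tailed case is $\alpha_0<1$, but we allow any $\alpha_0>0$.

The variable $Y_n=\alpha_0\log X_n$ is exponential with rate $a_n=\alpha(n)/\alpha_0$. Put

$$\rho=\frac{\alpha_1}{\alpha_0},\qquad \kappa=\frac{-\log\rho}{1-\rho}>1,\qquad h=\frac c{1-\rho}.$$

Then $Z_n=(1-\rho)(Y_n-\kappa)$, and (1) becomes

$$W_0=0,\qquad W_n=(W_{n-1}+Y_n-\kappa)^+,\qquad T_C=\min\{n:W_n\ge h\}.\tag{2}$$

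Under $\mathbf P_0$ all rates equal 1. Under $\mathbf P_{k,a}$ the rate changes from 1 to $a\in(0,1)$ at time $k$. Write

$$\gamma=\mathbf E_0T_C,\qquad D_{k,a}(T)=\mathbf E_{k,a}(T-k+1\mid T\ge k),\qquad I(a)=\frac1a-1+\log a .$$

Here $I(a)$ is the Kullback–Leibler information. It is classical that $\gamma\ge e^c$ and $\log\gamma=c+O(1)$ (Lorden 1971; Siegmund 1985).

The first test makes a small adjustment after each visit to zero. Let $\beta=\min\{h,1\}/3$ and $\varepsilon=\beta/100$, and define

$$\sigma=-2\cdot\mathbf 1_{[-2\beta,-\beta)}+3\cdot\mathbf 1_{[-\beta,0)}-\mathbf 1_{[0,\beta)},\qquad d(x)=\log\big(1+\varepsilon\sigma(x)e^{x-x^+}\big).$$

With $U_0=0$, set

$$U_n=(U_{n-1}+Y_n-\kappa)^++d(Y_n-\kappa)\mathbf 1\{U_{n-1}=0\},\qquad T_S=\min\{n:U_n\ge h\}.\tag{3}$$

Equivalently, $T_S$ compares $W_n$ with the observation-adjusted limit $h+W_n-U_n$. The adjustment softens the corner of $x^+$, so the test keeps a trace of the observations that (2) discards.

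**Theorem 2.1.** *Let $c>0$ be arbitrary.*

*(i) Under $\mathbf P_0$, the run lengths $T_S$ and $T_C$ have the same distribution.*

*(ii) For every sequence of indices $\alpha(m)\in(0,\alpha_0]$ and every $n$,*
$$\mathbf P(T_S>n)\le\mathbf P(T_C>n).$$
*The inequality is strict if $n\ge2$ and $\alpha(m)<\alpha_0$ for some $m\le n$.*

*(iii) There is a constant $C$, depending only on $\rho$, such that for all $h\ge1$, $k\ge1$ and $0<a<1$,*
$$D_{k,a}(T_C)-D_{k,a}(T_S)\ge a^2(1-a)/C .$$

Part (ii) covers abrupt, gradual, transient and intermittent changes. By (i), for a change at time $k$ it also holds conditionally on no earlier alarm.

**Remark 1.** There is no conflict with Moustakides (1986). The statistic $U_n$ can be slightly negative, so $T_S$ loses on its least favourable past. It gains when the past is averaged over its actual distribution.

The gain of $T_S$ is small, but it can pay for a large one. The second test adds a mixture detector to $T_S$. The extra false alarms are offset exactly by cancelling a few others. Let

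$$L=\lceil h^2\rceil,\qquad H=h^{11}e^c,\qquad J=\Big\lceil\frac{c+1/\rho}{I(\rho)}\Big\rceil,\qquad J'=J+\Big\lceil\frac{2h}{\kappa-1}\Big\rceil,$$

$$M_{i,m}=\int_0^1\prod_{t=i}^m be^{(1-b)Y_t}\,db .$$

Cut time into blocks. The length $\Phi$ of the first block is uniform on $\{1,\ldots,L\}$ and independent of the data. All later blocks have length $L$. In the block that begins at $s+1$, call a time $n$ *flagged* if

$$\max_{s<i\le m\le n}M_{i,m}\ge H$$

and $n-s\ge J'$. In the first block, replace the last condition by $n\ge J$.

The test $T_A$ carries a state $U_n^*$, with $U_0^*=0$. At time $n$, if it has not yet stopped, it computes a tentative value $\tilde U_n$ from $U^*_{n-1}$ and $Y_n$ by (3). Consider the events

$$A_n=\{T_A\ge n,\ n\text{ not flagged},\ h\le\tilde U_n\le h+1\},\qquad B_n=\{T_A\ge n,\ n\text{ flagged},\ \tilde U_n<h\}.$$

Conditionally on $\Phi$ and the history at the start of the block, let $r_n=\mathbf P_0(B_n)/\mathbf P_0(A_n)$, and let $\mu_n$ be the $\mathbf P_0$-law of $\tilde U_n$ given $B_n$. Put $r_n=0$ if $B_n$ has probability zero. These quantities involve only decisions made before time $n$. The rule is as follows.

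- If $n$ is not flagged and $\tilde U_n<h$, continue with $U_n^*=\tilde U_n$.
- On $A_n$, with probability $r_n$, cancel the alarm and continue with $U_n^*$ drawn from $\mu_n$.
- In all other cases, stop.

**Theorem 2.2.** *There is $c_0=c_0(\rho)$ such that, for $c\ge c_0$, the test $T_A$ is well defined and has the following properties.*

*(i) Under $\mathbf P_0$, the run lengths $T_A$ and $T_C$ have the same distribution.*

*(ii) $D_{k,a}(T_A)<D_{k,a}(T_C)$ for every $k\ge1$ and every $a\in(0,1)$.*

*(iii) For each fixed $a\in(0,1)$, as $c\to\infty$,*
$$\sup_{k\ge k_a}D_{k,a}(T_A)\le\frac{\log\gamma}{I(a)}+O(\log\log\gamma),$$
*where $k_a=1$ if $a\ge\rho$, and $k_a=c/I(\rho)$ if $a<\rho$.*

The threshold $c_0$ does not depend on $a$, so (ii) includes arbitrarily small and arbitrarily large shifts. The leading term in (iii) is the minimax value for a test that knows $a$ (Pollak 1985; Lai 1998). By contrast, the delay of $T_C$ is a power of $\gamma$ whenever $a>1/\kappa$.

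**Remark 2.** For $a<\rho$, the early change-points cannot all be included in (iii) by any test satisfying (i). Take $t$ slightly larger than $1/I(a)$, so that $t<1/I(\rho)$. Chernoff's bound, with a tilt slightly above $1-\rho$, gives $\mathbf P_0(T_C\le tc)\le e^{-(1+\delta)c}$ for large $c$. Here $\delta>0$ can be kept fixed as $t\downarrow1/I(a)$. Once $tI(a)<1+\delta$, a change of measure and the law of large numbers give $\mathbf P_{1,a}(T\le tc)\to0$ for every test $T$ with the in-control law of $T_C$.

**Remark 3.** Both theorems use only the law of $Y_n$. They therefore hold for any continuous in-control survival function $\bar F$ with alternatives $\bar F^{\,a}$, on taking $Y_n=-\log\bar F(X_n)$. If $\bar F$ is regularly varying, these alternatives multiply its tail index by $a$.

We now determine when an improvement exists. Let $Y_n$ have an in-control density $f$ that is positive and continuous on an open interval $\mathcal Y$ and zero elsewhere. Consider the family

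$$f_\theta(y)=e^{\theta y-\psi(\theta)}f(y),\qquad 0\le\theta<\bar\theta,$$

where $\bar\theta>0$ and $\psi$ is finite on $[0,\bar\theta)$. Define $T_C$ by (2), with any $\kappa\in\mathcal Y$ and any $h>0$. Define $\mathbf P_{k,\theta}$ and $D_{k,\theta}$ as before, for a change from $f$ to $f_\theta$.

**Theorem 2.3.** *(i) Suppose $\bar\theta=\infty$. Let $T$ be a possibly randomized stopping time with $\mathbf E_0T\ge\mathbf E_0T_C$. Assume that $D_{k,\theta}(T)\le D_{k,\theta}(T_C)$ for all $\theta>0$ and all $k$ with $\mathbf P_0(T\ge k)>0$. Then $T=T_C$ almost surely, so $T_C$ is admissible.*

*(ii) Suppose $\bar\theta<\infty$ and $\mathcal Y$ is unbounded above. Then there is a randomized test $T$ with the in-control run-length distribution of $T_C$ such that $\mathbf P(T>n)\le\mathbf P(T_C>n)$ for all $n$ and all parameter sequences in $[0,\bar\theta)$. Moreover, $D_{k,\theta}(T)<D_{k,\theta}(T_C)$ for all $k\ge1$ and $0<\theta<\bar\theta$.*

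**Corollary 2.4.** *Let $X=e^Y$, and let the alternatives be all $\theta>0$ with $\mathbf E_0X^\theta<\infty$, a set assumed nonempty. Then $T_C$ is inadmissible if and only if some positive moment of $X$ is infinite.*

Indeed, an infinite moment means that the parameter range is bounded, and it forces $\mathcal Y$ to be unbounded above. If the range includes its right endpoint, the proof of Theorem 2.3(ii) covers that point too.

**Example 2.5.** For an upward shift of a normal mean, $\bar\theta=\infty$. So every test that differs from $T_C$ and has at least its in-control ARL is strictly slower for some change-point and some shift. This applies in particular to the tests of Tang and Han (2023). If the shift is known to be bounded, $T_C$ becomes inadmissible. In the Pareto model, the CUSUM test for heavier tails is inadmissible. The one for lighter tails, based on $Y=-\log X$, is admissible.

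## 3. Numerical illustration

Take $\alpha_0=0.9$, as in Tang and Han (2024), and $\alpha_1=0.5$. Then $\rho=5/9$ and $\kappa=1.3225$.

The standard CUSUM asymptotics (Siegmund 1985) are as follows. For $a<1/\kappa$, the delay is asymptotic to $\log\gamma/\{\log\rho+(1-\rho)/a\}$. For $a>1/\kappa$, it is $\gamma^{s/(1-\rho)+o(1)}$, where $s>0$ solves $ae^{-s\kappa}=a-s$. Table 1 compares these expressions with Theorem 2.2(iii).

**Table 1.** Leading behaviour of the delay as $\gamma\to\infty$, for $k\ge k_a$.

| Post-change index | $T_C$ | $T_A$ |
|---|---|---|
| 0.85 | $\gamma^{0.79}$ | $600.6\log\gamma$ |
| 0.80 | $\gamma^{0.57}$ | $138.6\log\gamma$ |
| 0.70 | $\gamma^{0.10}$ | $29.1\log\gamma$ |
| 0.60 | $12.68\log\gamma$ | $10.58\log\gamma$ |
| 0.50 | $4.71\log\gamma$ | $4.71\log\gamma$ |
| 0.30 | $1.34\log\gamma$ | $1.11\log\gamma$ |

At the reference index the leading terms agree, but $T_A$ is still strictly faster. The entries are asymptotic formulas, not simulations. Our constants were chosen to keep the proofs short: the guaranteed gain of $T_S$ is numerically tiny, and $c_0$ is very large.

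## 4. Conclusion

We have obtained three results.

(1) For heavier Pareto tails, an explicit adjustment improves the CUSUM test at every control limit and leaves its in-control run-length distribution unchanged.

(2) For large limits, a test can be first-order optimal for an unknown tail index without losing anything to the CUSUM test, even at its reference value.

(3) In continuous one-parameter exponential families, uniform improvement is possible exactly when the natural parameter space is bounded above.

How large a uniform gain can be at the ARLs used in practice remains open.

## Appendix: Proofs of Theorems

In the first two proofs, $C$ denotes positive constants that depend only on $\rho$, and $S_n=\sum_{i\le n}(Y_i-\kappa)$. Recursions (2) and (3) may be started from any $w\in[-\beta,h)$. We use two standard inequalities.

- Decreasing events in independent variables are positively correlated (Esary et al. 1967). We refer to this as association.
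- A nonnegative martingale with mean one reaches the level $x$ with probability at most $1/x$ (Ville's inequality).

Since $\kappa>1$, we have $\pi:=\mathbf P_0(S_n\le0\text{ for all }n)>0$. By time reversal, $\mathbf P_0(W_n=0)\ge\pi$ for every $n$.

Let $\xi=Y-\kappa$, where $Y$ is exponential with rate $a$, and put

$$\Delta(a,b)=\mathbf E\big[e^{b(\xi^++d(\xi))}-e^{b\xi^+}\big].$$

**Lemma A.1.** *We have $\Delta(1,1)=0$. For $a,b\in(0,1]$,*
$$\Delta(a,b)\ge ab\,e^{-a\kappa}\beta^3(2-a-b)/500 .$$

*Proof.* The density of $\xi$ is $ae^{-a(x+\kappa)}$ on $x\ge-\kappa$, a range that contains the support of $\sigma$. Hence $\Delta(1,1)=\varepsilon e^{-\kappa}\int\sigma=0$.

Put $p=1-a$ and $q=1-b$. Taylor's formula gives $(1+t)^b-1\ge b(t-qt^2)$ for $|t|\le1/4$. Taking $t=\varepsilon\sigma(x)e^{x-x^+}$, we obtain

$$\frac{\Delta(a,b)}{ab\,e^{-a\kappa}}\ge\varepsilon\int\sigma e^{px-qx^+}dx-q\varepsilon^2\int\sigma^2e^{px-qx^+}e^{x-x^+}dx .$$

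The second integral is at most $(4+9+e^\beta)\beta\le15\beta$. The first equals

$$(e^{p\beta}-1)(2e^{-p\beta}-1)\int_{-\beta}^0e^{px}dx+\int_0^\beta e^{px}(1-e^{-qx})\,dx .$$

Since $\beta\le1/3$, this is at least

$$p\beta^2e^{-1/3}(2e^{-1/3}-1)+\tfrac12q\beta^2e^{-1/3}\ge(0.3p+0.35q)\beta^2 .$$

With $\varepsilon=\beta/100$, the whole right side is at least $\varepsilon\beta^2(0.3p+0.2q)\ge\beta^3(p+q)/500$. ∎

### Proof of Theorem 2.1

We have $|d|\le3\varepsilon<\beta$. When $d(x)\ne0$, both $x^+$ and $x^++d(x)$ lie in $[-\beta,\beta]$, hence below $h$ and $\kappa$.

If $w\le\kappa$ and $Y$ has rate $b$, lack of memory gives, for every bounded $F$,

$$\mathbf EF\big((w+Y-\kappa)^+\big)=F(0)-e^{bw}K_b(F),\tag{A.1}$$

where $K_b(F)=e^{-b\kappa}\int_0^\infty\{F(0)-F(x)\}be^{-bx}dx$. This identity also underlies the exact ARL formulas of Vardeman and Ray (1985).

Fix $n$. For $m\le n$, let $F_{m,n}(w)$ be the probability that recursion (2), in state $w$ at time $m$, gives no alarm up to time $n$. Set $F_{m,n}(w)=0$ for $w\ge h$. This function is nonincreasing and is positive at 0. Therefore, for $m<n$,

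$$K_{m,n}:=K_{a_{m+1}}(F_{m+1,n})>0 .$$

By (A.1), on $[-\beta,\beta]$ we have $F_{m,n}(w)=F_{m+1,n}(0)-e^{a_{m+1}w}K_{m,n}$.

Let $T^{(m)}$ use (3) up to time $m$ and (2) afterwards. The tests $T^{(m-1)}$ and $T^{(m)}$ differ only through the adjustment at time $m$. Hence

$$\mathbf P(T^{(m-1)}>n)-\mathbf P(T^{(m)}>n)=\mathbf P(T_S\ge m,U_{m-1}=0)\,K_{m,n}\,\Delta(a_m,a_{m+1}).$$

An adjustment at time $n$ does not affect survival to time $n$. Summing over $m$ therefore gives

$$\mathbf P(T_C>n)-\mathbf P(T_S>n)=\sum_{m=1}^{n-1}\mathbf P(T_S\ge m,U_{m-1}=0)\,K_{m,n}\,\Delta(a_m,a_{m+1}).\tag{A.2}$$

The probabilities on the right are positive, because observations $Y_i<1/3$ keep $U$ at zero. Lemma A.1 now proves (i) and (ii). The equality in (i) and the weak inequality in (ii) hold, by the same argument, from any common starting state.

Under $\mathbf P_0$ every $\Delta$ vanishes. So the same computation, with terminal function $\mathbf 1_{\{0\}}$ applied to the unadjusted value at time $n$, gives

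$$\mathbf P_0(T_S\ge n,\ U_{n-1}+Y_n\le\kappa)=\mathbf P_0(T_C>n,W_n=0)\ge\pi\,\mathbf P_0(T_C>n).$$

The last step uses association. On the event on the left, $|U_n|\le\beta$, and then $Y_{n+1}<1/3$ forces $U_{n+1}=0$. Thus, for all $n\ge0$,

$$\mathbf P_0(T_S>n,U_n=0)\ge\mathbf P_0(T_C>n)/C.\tag{A.3}$$

Fix $a$. Let $V(w)$ be the mean run length of (2) from $w$ when all rates equal $a$, with $V(w)=0$ for $w\ge h$. By (A.1), $V(w)=1+V(0)-e^{aw}K_a(V)$ on $[-\beta,\beta]$. Setting $w=0$ shows that $K_a(V)=1$. It follows that $V\le V(0)+1\le2V(0)$ on $[-\beta,h)$.

Under $\mathbf P_{k,a}$, the terms of (A.2) with $m<k-1$ vanish. For $m\ge k-1$ we have $\sum_{n>m}K_{m,n}=K_a(V)=1$. Summing (A.2) over $n$ yields

$$\mathbf E_{k,a}T_C-\mathbf E_{k,a}T_S=\sum_{m\ge1}\mathbf P_{k,a}(T_S\ge m,U_{m-1}=0)\,\Delta(a_m,a_{m+1}).\tag{A.4}$$

By (i), the left side equals $\mathbf P_0(T_C\ge k)\{D_{k,a}(T_C)-D_{k,a}(T_S)\}$.

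Let $N=\mathbf E_{1,a}\sum_{m\le T_S}\mathbf 1\{U_{m-1}=0\}$, so that $N\ge1$. By the Markov property, the terms with $m\ge k$ in (A.4) sum to at least $\mathbf P_0(T_S\ge k,U_{k-1}=0)\,N\Delta(a,a)$. Keep also the term $m=k-1$ when $k\ge2$. Then (A.3) and Lemma A.1 give, for $h\ge1$,

$$D_{k,a}(T_C)-D_{k,a}(T_S)\ge a(1-a)\big(\mathbf 1\{k\ge2\}+aN\big)/C.\tag{A.5}$$

This proves (iii). ∎

### Proof of Theorem 2.2

Take $c$ so large that $h\ge1$, $J\ge2$, $J'\le L$ and $Le^{-c}\le1/2$.

**Step 1. There are enough false alarms to cancel.** We claim that

$$\mathbf P_0(T_C=j\mid W_0=w)\ge e^{-c}/(Ch^2)\tag{A.6}$$

for $J'\le j\le L$ and all $w\in[-\beta,h)$, and also for $J\le j\le L$ when $w=0$.

Under $\mathbf P_{1,\rho}$, the test $T_C$ stops no later than the passage of $S_n$ over $h$. Overshoots are exponential, so Wald's identity gives $\mathbf E_{1,\rho}T_C\le J$. By Markov's inequality, $\mathbf P_{1,\rho}(T_C\le J)\ge1/(J+1)$. Hence some $j^*\le J$ has $\mathbf P_{1,\rho}(T_C=j^*)\ge1/\{J(J+1)\}$.

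Now $S_{j^*}\le W_{j^*}$, and the overshoot of $W$ is exponential with rate $\rho$, independently of $T_C$. A change of measure gives

$$\mathbf P_0(T_C=j^*)=\mathbf E_{1,\rho}\big[e^{-(1-\rho)S_{j^*}};T_C=j^*\big]\ge\frac{\rho e^{-c}}{J(J+1)}.$$

By the Markov property, it remains to show that the chain from $w$ survives to time $t=j-j^*$ and is then at zero, with probability at least $1/C$.

Ville's inequality gives $\mathbf P_0(T_C\le L)\le Le^{-c}\le1/2$. For $w=0$, association therefore gives the lower bound $\pi/2$.

For general $w$, the chain at time $n$ is at most $\max\{w^++S_n,W_n\}$, where $W$ starts at zero. It suffices that the four decreasing events

$$\{\max_{n\le t}S_n\le0\},\qquad\{S_t\le-h\},\qquad\{T_C>t\},\qquad\{W_t=0\}$$

all occur. Since $t\ge2h/(\kappa-1)$, Chebyshev's inequality shows that the second has probability at least $1/2$ for large $c$. Association gives the lower bound $\pi^2/4$. This proves (A.6).

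**Step 2. The test is well defined, and (i) holds.** Condition on $\Phi$ and on the history at the start $s$ of a block, with $U_s^*=w$. We show by induction that, under $\mathbf P_0$, the subprobability law of $U_n^*$ on $\{T_A>n\}$ is that of the surviving chain (3) after $n-s$ steps from $w$.

Suppose this holds at time $n-1$. If it is too early in the block for a flag, then $r_n=0$ and the step is immediate. Otherwise, lack of memory, Theorem 2.1(i) started from $w$, and (A.6) give

$$\mathbf P_0(T_A\ge n,\ h\le\tilde U_n\le h+1)=(1-e^{-1})\,\mathbf P_0(T_C=n-s\mid W_0=w)\ge e^{-c}/(Ch^2).$$

For each $i$, the sequence $M_{i,m}$ is a martingale with mean one. So the block contains a flag with probability at most $L/H$. Consequently $\mathbf P_0(B_n)\le L/H$ and $\mathbf P_0(A_n)\ge e^{-c}/(Ch^2)-L/H$. For large $c$ this gives

$$r_n\le\bar r:=Ch^{-7}\le1/2.\tag{A.7}$$

Stopping on $B_n$ removes the measure $\mathbf P_0(B_n)\mu_n$ from the law of the state. Cancellation adds $r_n\mathbf P_0(A_n)\mu_n$, which is the same measure. This completes the induction.

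Applying this block by block shows that, for every value of $\Phi$, the in-control law of $U_n^*$ on $\{T_A>n\}$ is that of $U_n$ on $\{T_S>n\}$. In particular, (i) holds.

**Step 3. A lower bound for the gain of $T_S$.** Put $\omega=\min\{1,ah\}$ if $k=1$, and $\omega=1$ if $k\ge2$. We show that

$$D_{k,a}(T_C)-D_{k,a}(T_S)\ge\frac{a(1-a)\,\omega V(0)}{Ch^3}.\tag{A.8}$$

An excursion of $U$ from zero lasts at most two steps longer than the exit time of the random walk from $(0,h)$. When the rate is $a\le1$, the sum of $m$ observations has a density bounded by $m^{-1/2}$. So from any starting point, the walk leaves $(0,h)$ within $\lceil4h^2\rceil$ steps with probability at least $1/2$.

Excursions thus have mean length at most $Ch^2$, and $\mathbf E_{1,a}T_S\le Ch^2N$. By (A.4) with $k=1$, and since $\Delta(a,a)\le1$,

$$V(0)=\mathbf E_{1,a}T_S+N\Delta(a,a)\le Ch^2N.$$

For $a\ge1/h$, this and (A.5) give (A.8).

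For $a<1/h$, note that any observation $Y_n\ge h+\kappa$ makes $T_C$ stop. Hence $V(0)\le e^{a(h+\kappa)}\le C$, and (A.8) follows from (A.5) and $N\ge1$.

**Step 4. The cancellations cost less than this gain.** Let $V_S(w)$ be the mean run length of (3) from $w$ at rate $a$, with $V_S(w)=0$ for $w\ge h$. By Theorem 2.1(ii), $V_S\le V\le2V(0)$.

Let $R_n\subset A_n$ be the event of a cancellation at time $n$, and put $\Psi_n=V_S(U_n^*)\mathbf 1\{T_A>n\}$. Then

$$\Psi_n=V_S(\tilde U_n)\mathbf 1\{T_A\ge n\}+V_S(U_n^*)\mathbf 1_{R_n}-V_S(\tilde U_n)\mathbf 1_{B_n}.$$

For $n\ge k$, the one-step equation for $V_S$ gives

$$\mathbf E_{k,a}\Psi_n=\mathbf E_{k,a}\Psi_{n-1}-\mathbf P_{k,a}(T_A\ge n)+\ell_n,$$

where

$$\ell_n=\mathbf E_{k,a}[V_S(U_n^*);R_n]-\mathbf E_{k,a}[V_S(\tilde U_n);B_n].$$

By Step 2, $\mathbf E_{k,a}\Psi_{k-1}=\mathbf E_{k,a}(T_S-k+1)^+$. Summing over $n$ and using $\Psi_n\ge0$, we get

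$$\mathbf P_0(T_C\ge k)\{D_{k,a}(T_A)-D_{k,a}(T_S)\}\le\sum_{n\ge k}\ell_n^+.\tag{A.9}$$

To bound $\ell_n$, condition on $\Phi$ and the history at the start $s$ of the block containing $n$. Under $\mathbf P_0$, the two conditional expectations in $\ell_n$ are equal by construction. The conditional likelihood ratio of $\mathbf P_{k,a}$ to $\mathbf P_0$ is

$$\Lambda=\prod_{t=\max\{k,s+1\}}^n ae^{(1-a)Y_t}.$$

It always satisfies $\Lambda\ge a^L$. On $R_n$, all tentative values so far are at most $h+1$, so each $Y_t\le h+\kappa+2$. Hence $\Lambda\le e^{(1-a)L(h+\kappa+2)}$ on $R_n$.

The second expectation in $\ell_n$ is therefore at least $a^Le^{-(1-a)L(h+\kappa+2)}$ times the first. It follows that

$$\ell_n\le\big(1-a^Le^{-(1-a)L(h+\kappa+2)}\big)\,2V(0)\,\mathbf P_{k,a}(R_n)\le Ch^3(1-a)V(0)\,\mathbf P_{k,a}(R_n).$$

For $a\ge1/2$, the last step uses $\log(1/a)\le2(1-a)$. For $a<1/2$ it is immediate.

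Next let $E_n=\{T_A\ge n,\tilde U_n\ge h\}$. Given $E_n$, the overshoot is at most 1 with probability $1-e^{-a}\le a$. Also $E_n\subset\{T_A=n\}\cup R_n$. By (A.7),

$$\mathbf P_{k,a}(R_n)\le\bar ra\,\mathbf P_{k,a}(E_n),\qquad\text{and so}\qquad\mathbf P_{k,a}(R_n)\le2\bar ra\,\mathbf P_{k,a}(T_A=n).$$

There is no cancellation at time 1, and $\mathbf P_{1,a}(T_A\ge2)\le\min\{1,a(h+\kappa)\}$. Thus, for every $k\ge1$,

$$\sum_{n\ge k}\mathbf P_{k,a}(R_n)\le C\bar ra\omega\,\mathbf P_0(T_C\ge k).$$

Substituting in (A.9) gives

$$D_{k,a}(T_A)-D_{k,a}(T_S)\le Ch^{-4}a(1-a)\,\omega V(0).$$

For large $h$ this is smaller than the gain (A.8), uniformly in $k$ and $a$. This proves (ii).

**Step 5. The delay bound.** Fix $a$. The $O$-terms below may depend on $a$ and $\rho$, but not on $k$.

The test always stops by the first flagged time. By Step 2, conditioning on $\{T_A\ge k\}$ leaves $\Phi$ uniform and independent of the post-change data.

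Since $Y_t\ge0$, integrating only over $b\le a$ shows that within a block

$$M_{i,m}\ge\frac a{L+1}\prod_{t=i}^m ae^{(1-a)Y_t}.$$

Let $\tau$ be the number of observations, counted from time $k$, that the log-likelihood ratio for rate $a$ needs to reach $g=\log\{H(L+1)/a\}$. Then $g=c+O(\log c)$, and Wald's identity gives

$$\mathbf E\tau=\frac{g+(1-a)/a}{I(a)}=\frac c{I(a)}+O(\log c).$$

In a full block of post-change data, a copy of $\tau$ shows that a flag occurs within $\max\{\tau,J'\}$ steps unless $\tau>L$. Starting from such a block, the expected time to a flag is thus at most $(\mathbf E\tau+J')/(1-\mathbf E\tau/L)=O(c)$.

Let $\nu$ be the number of times from $k$ to the end of its block, inclusive. It is uniform on $\{1,\ldots,L\}$. Let $u$ be the wait until flags are permitted in that block.

- In the first block, $u=u_1:=(J-k+1)^+$.
- In a later block, $u=(\nu-L+J')^+\le\nu$. This case contributes at most $J'^2/L=O(1)$ to $\mathbf Eu$.

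A flag occurs within $\max\{\tau,u\}$ steps unless that number exceeds $\nu$. The exception implies $\max\{\tau,J\}>\nu$, which has probability at most $(\mathbf E\tau+J)/L=O(1/c)$. It adds $O(c)$ further steps on average. Hence

$$D_{k,a}(T_A)\le\mathbf E\max\{\tau,u_1\}+O(1).$$

If $k\ge c/I(\rho)$, then $u_1=O(1)$. If $a>\rho$, then $I(a)<I(\rho)$, so Kolmogorov's inequality gives $\mathbf P(\tau\le J)=O(1/c)$ and therefore $\mathbf E\max\{\tau,J\}=\mathbf E\tau+O(1)$. If $a=\rho$, part (ii) gives $D_{k,\rho}(T_A)\le\mathbf E_{1,\rho}T_C\le J$. Since $c\le\log\gamma$, this proves (iii). ∎

### Proof of Theorem 2.3

**(i)** We combine two limits. Large shifts force $T$ to stop whenever $T_C$ does, by the argument of Birnbaum (1955) and Stein (1956) for convex acceptance regions. Small shifts then prevent $T$ from stopping more often.

The family is stochastically increasing in $\theta$. So the mean run length of (2), from any state in $[0,h)$ and for any $\theta\ge0$, is at most $\gamma=\mathbf E_0T_C<\infty$. Also $\mathbf P_0(T_C>n)>0$ for every $n$.

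Suppose that $\{T>j\}=\{T_C>j\}$ almost surely for all $j<n$. This is true for $n=1$. Let $k\le n$. The two delays at $k$ have the same conditioning probability, and the terms $\mathbf P_{k,\theta}(\,\cdot>j)$ with $j<n$ agree. Hence

$$\mathbf P_{k,\theta}(T>n)\le\sum_{j\ge n}\mathbf P_{k,\theta}(T_C>j)\le\gamma\,\mathbf P_{k,\theta}(T_C>n).$$

Put $S_{k,n}=\sum_{i=k}^n(Y_i-\kappa)$. The likelihood ratio up to time $n$ is a constant multiple of $e^{\theta S_{k,n}}$, and $S_{k,n}<h$ on $\{T_C>n\}$. Therefore

$$\mathbf E_0\big[e^{\theta(S_{k,n}-h)};T>n\big]\le\gamma\qquad\text{for all }\theta>0 .$$

Let $\theta\to\infty$. Since $S_{k,n}$ has a density, we obtain $S_{k,n}<h$ almost surely on $\{T>n\}$, for every $k\le n$. Thus $\{T>n\}\subset\{T_C>n\}$ almost surely.

The ARL constraint and the induction hypothesis give

$$\mathbf E_0(T-n)^+\ge\mathbf E_0(T_C-n)^+>0 .$$

In particular $\mathbf P_0(T>n)>0$. The delay inequality at $k=n+1$, together with stochastic monotonicity, gives

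$$\frac{\mathbf E_{n+1,\theta}(T-n)^+}{\mathbf P_0(T>n)}\le\frac{\mathbf E_0(T_C-n)^+}{\mathbf P_0(T_C>n)}.$$

As $\theta\downarrow0$, we have $\mathbf P_{n+1,\theta}(T>j)\to\mathbf P_0(T>j)$ for each $j$. By Fatou's lemma, the last display remains true with $\mathbf E_0$ on the left. Comparing the two displays gives $\mathbf P_0(T>n)\ge\mathbf P_0(T_C>n)$. So the two events agree almost surely, which completes the induction.

**(ii)** Choose $\delta>0$ with $2\delta<h$ and $\kappa-2\delta\in\mathcal Y$. Put

$$Q=\bar\theta\delta,\qquad1-\lambda=\frac1{2+e^{2Q}},\qquad\eta=\tfrac14\delta(1-\lambda)e^{-Q}.$$

For $u,v\in[0,\bar\theta]$ we have

$$e^{-u\delta}\le1-u\delta e^{-Q},\qquad e^{(u-v)\delta}\le1+u\delta e^Q-v\delta e^{-Q}.$$

Also $\lambda e^{-Q}-(1-\lambda)e^Q=(1-\lambda)e^{-Q}$. Hence, if $u+v>0$,

$$\lambda e^{-u\delta}+(1-\lambda)e^{(u-v)\delta}\le1-4\eta(u+v)<e^{-2\eta(u+v)}.\tag{A.10}$$

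Let $z=(z_1,z_2)$ be two consecutive increments $Y-\kappa$. From state zero they lead to the state $(z_1^++z_2)^+$. The points $(0,h)$, $(-\delta,h)$ and $(\delta,h-\delta)$ all lie on the alarm boundary $z_1^++z_2=h$.

Choose Borel sets $B$, $A^1$ and $A^2$ within sup-distance $\eta$ of these three points, respectively. Take $B$ below the boundary and $A^1,A^2$ above it. The density is positive there and the law is nonatomic, so we can arrange that

$$\mathbf P_0(A^1)=\lambda\mathbf P_0(B),\qquad\mathbf P_0(A^2)=(1-\lambda)\mathbf P_0(B)>0.$$

Put $A=A^1\cup A^2$. On $A\cup B$ we have $z_1<h$, so the first increment causes no alarm.

Define $T$ by running (2) with the following modification at each even time $m$ for which the state at time $m-2$ is zero. If the last two increments fall in $B$, stop. If they fall in $A$, do not stop, and draw a new state from the $\mathbf P_0$-law of $z_1^++z_2$ given $B$.

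Fix $n$, and introduce the modifications one at a time, as in the proof of (A.2). Let $(u,v)$ be the parameters at times $m-1$ and $m$, where $m\le n$. Let $\Lambda$, a constant multiple of $e^{uz_1+vz_2}$, be the likelihood ratio of these two observations. With $F_{m,n}$ defined as before, put

$$\bar F=\mathbf E_0[F_{m,n}(z_1^++z_2)\mid B]>0.$$

The modification at time $m$ changes the probability of survival to time $n$ by a positive multiple of

$$\bar F\,\mathbf E_0[\Lambda;A]-\mathbf E_0[\Lambda F_{m,n}(z_1^++z_2);B].$$

This quantity is zero if $u=v=0$. In general it is at most

$$\bar F\,\mathbf P_0(B)\big\{\mathbf E_0[\Lambda\mid A]-\inf_B\Lambda\big\}.$$

After division by the value of $\Lambda$ at $(0,h)$, the expression in braces is at most

$$e^{\eta(u+v)}\big\{\lambda e^{-u\delta}+(1-\lambda)e^{(u-v)\delta}\big\}-e^{-\eta(u+v)}.$$

By (A.10), this is negative whenever $u+v>0$.

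Summing over even $m\le n$ proves the equality of the in-control laws and the stochastic ordering. Under $\mathbf P_{k,\theta}$ the ordering is strict for every even $n\ge k$. Hence $D_{k,\theta}(T)<D_{k,\theta}(T_C)$. ∎
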